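# Faithful losses make implicit quantum generative models explicit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum circuit Born machines supply samples but not probabilities. Much effort has gone into finding a loss that trains such implicit models and still detects all of their correlations. We prove that, for several standard families, such a loss exists if and only if the models are explicit after all. The families are depth-four Ising Born machines on a square lattice, IQP circuits and general circuits. Any efficient loss that prefers the true model to one with almost disjoint support can be converted into an efficient algorithm for the model's probabilities. The loss may use an arbitrary quantum measurement strategy. Under a standard conjecture behind quantum sampling advantage, a faithful loss at depth four would therefore let quantum computers solve #P-hard problems. A faithful loss that processes samples classically would give classical samplers for the whole family. We also show that explicitness does not ensure trainability. Assuming that learning parity with noise is hard, no efficient algorithm learns a generator of any kind for constant-depth circuits on a line.

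## I. Introduction

A quantum circuit Born machine generates data by measuring a parametrized quantum state. Even very shallow machines can produce distributions that are believed to be classically intractable, which makes them candidates for an advantage in generative modelling [1,2]. They are, however, *implicit* models. They do not reveal the probabilities of their outputs, so they cannot be trained directly by maximum likelihood.

Rudolph et al. [3] analysed the consequences. Sample estimates of explicit losses, such as the Kullback–Leibler (KL) divergence, become uninformative as the system grows. The maximum mean discrepancy (MMD) with a wide kernel avoids barren plateaus in shallow circuits, but is effectively blind to high-order correlations. To obtain a loss that is also *faithful*, they suggested mixing or annealing bandwidths, training a discriminator, or using the quantum computer coherently to evaluate the loss. They left open whether such quantum strategies can evaluate the usual divergences.

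Later work has found further limitations of particular losses. Common losses concentrate on anticoncentrated ensembles [4], a small MMD need not imply generalization [5], and moment-based criteria can be met by classical samplers [6,7]. None of this excludes a better loss. Nor does the exponential cost of certifying a distribution against arbitrary alternatives [8], because training only needs to compare models from one family.

In this work we treat all efficient losses at once. We ask only that the loss prefer the model that generated the data to a model with almost disjoint support. We prove that any such loss can be converted into an explicit autoregressive approximation of every model in the family (Theorem 1). Thus a faithful loss exists exactly when an approximate log-likelihood can be computed. For depth-four circuits on a square lattice, either of two unrelated standard assumptions rules this out (Corollary 1). For losses evaluated classically, faithfulness implies that the models can be deployed classically (Corollary 2).

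We then turn to constant-depth circuits on a line. These are explicit, so faithful losses exist for them. We prove that no efficient procedure can learn them from samples, assuming the hardness of learning parity with noise (LPN) (Theorem 2). The corresponding result of Hinsche et al. [9] requires depth $n^{\Omega(1)}$. Table I summarizes our results.

| Family | Faithful loss, conventional strategy | Faithful loss, quantum strategy |
|---|---|---|
| Constant depth on a line | Exists, but learning is LPN-hard | Exists, but learning is LPN-hard |
| Lattice Ising (depth four), IQP, or all circuits | Implies classical samplers for the family | Exists if and only if the family is explicit; excluded by Corollary 1 |

**Table I. Summary of results.** The implications and equivalences are unconditional. The hardness statements use the assumptions of Section II A 4 and concern worst-case targets.

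The closest earlier results come from cryptography. Classically, the ability to distinguish all statistically distant samplers implies the ability to predict every sampler's next bit [10,11]. Quantum analogues relate distinguishing, one-way puzzles, probability estimation and distribution verification [12–14]. Khurana and Tomer connected these tasks to the conjectures behind sampling advantage [12], and Ref. [15] connects efficient verification to classical simulation. For unrestricted samplers that may discard qubits, a statement resembling Theorem 1 can be assembled from these works.

A Born machine discards nothing. It hands the loss every bit that those reductions would hide. Our contribution is a reduction in which every qubit is measured, which needs no advice, and which stays inside a fixed depth-four family. We credit its ingredients where they are used.

## II. Results

### A. Framework

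#### 1. Born machines

A Born machine $\theta$ is a description, of length $|\theta|\ge n$, of a circuit preparing an $n$-qubit state $|\psi_\theta\rangle$. Its distribution is
$$q_\theta(x)=|\langle x|\psi_\theta\rangle|^2 .$$
Depth counts layers of two-qubit gates. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and use natural logarithms in the KL divergence. Let $H$ be the Hadamard gate and $\Phi(\vartheta)=\mathrm{diag}(1,e^{i\vartheta})$. Angles are rational multiples of $\pi$. We use three restricted families.

- **IQP machines** prepare $H^{\otimes n}D|+\rangle^{\otimes n}$, where $D$ is a product of phase gates acting on parities of the bits.
- **Lattice Ising machines** are IQP machines on a rectangular grid, in which $D$ consists of CZ gates on some nearest-neighbour edges and one gate $\Phi(\vartheta_j)$ per qubit. Their depth is at most four.
- **Magic-input machines** apply a Clifford circuit to $\bigotimes_j\Phi(\vartheta_j)|+\rangle$. They include the lattice Ising machines.

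We write $\theta^{j}$ for $\theta$ with output bit $j$ flipped. All families considered here are closed under this operation. In an IQP machine, it shifts one angle by $\pi$.

#### 2. Losses and faithfulness

A *loss* for a family $\mathcal F$ is a quantum polynomial-time algorithm that takes $\theta\in\mathcal F$ and a list of data strings, and returns a number $\mathcal L(\theta)$. Following Ref. [3], we call it *conventional* if it is a classical randomized algorithm that may also request samples from $q_\theta$. This includes losses computed classically from the circuit description.

**Definition 1 (Faithful loss).** A loss is *faithful* if there is a polynomial $N$ with the following property. Suppose that $\theta,\theta'\in\mathcal F$ act on the same qubits, that $\mathrm{TV}(q_\theta,q_{\theta'})\ge0.99$, and that the data are $N(|\theta|+|\theta'|)$ independent samples from $q_\theta$. Then $\mathcal L(\theta)<\mathcal L(\theta')$ with probability at least $2/3$.

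This requirement is weak. The target lies in the family, and the competitor is almost entirely wrong. With unlimited computation, one sample would suffice. The definition refers to the distribution behind the data, since reproducing only the training set needs no quantum computer.

An even weaker requirement is that one parameter can be fitted when all the others are known.

**Definition 2 (Single-angle test).** A *single-angle test* is a polynomial-time algorithm that receives $\theta\in\mathcal F$, an index $j$ with $\mathrm{TV}(q_\theta,q_{\theta^j})\ge0.99$, and polynomially many samples from one of these two distributions. In either case it identifies the source with probability at least $2/3$. It may be quantum or conventional.

A faithful loss gives such a test by comparing $\mathcal L(\theta)$ with $\mathcal L(\theta^j)$.

#### 3. Explicit models

An autoregressive model $\hat q$ is specified by its conditionals $\pi_i(x_1,\dots,x_{i-1})=\hat q(x_i=1\mid x_1,\dots,x_{i-1})$.

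**Definition 3 (Explicit family).** A family is *explicit* if there is a quantum algorithm that, given $\theta$ and $\varepsilon,\delta\in(0,1)$, runs in time $\mathrm{poly}(|\theta|,1/\varepsilon,1/\delta)$ and outputs a program for an autoregressive model $\hat q$. With probability at least $1-\delta$, the following hold.

1. $\mathrm{KL}(q_\theta\|\hat q)\le\varepsilon$.
2. Each $\pi_i$ takes values in $[\lambda,1-\lambda]$, where $\lambda=\varepsilon/(16n)$.
3. On every input, the program estimates $\pi_i$ to any additive error $\eta$, with failure probability at most $\eta$, in time $\mathrm{poly}(|\theta|,1/\varepsilon,1/\delta,1/\eta)$.

The family is *classically explicit* if the output program is classical.

Given the program, one can estimate $\hat q(x)$ to inverse-polynomial relative error for every $x$. One can also sample $\hat q$ to inverse-polynomial total variation error, one bit at a time.

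#### 4. Hardness assumptions

For integer vertex and edge weights $J$, let
$$Z(J)=\sum_{z\in\{\pm1\}^n}\omega^{\sum_iJ_iz_i+\sum_{i<j}J_{ij}z_iz_j},\qquad\omega=e^{i\pi/8}.$$
The modulus $|Z(J)|$ depends only on the weights modulo 8. The *Ising conjecture* of Bremner, Montanaro and Shepherd [16] concerns weights drawn uniformly from $\{0,\dots,7\}$. It states that estimating $|Z(J)|^2$ to relative error $1/4+o(1)$ on a $1/24$ fraction of instances is #P-hard.

The *LPN assumption* [17] concerns samples $(a,a\cdot s\oplus e)$. Here the secret $s\in\mathbb F_2^\nu$ is uniform, each $a$ is uniform, and each $e$ equals 1 with probability $\tau$. It states that no quantum polynomial-time algorithm distinguishes polynomially many such samples from uniform strings with non-negligible advantage. We fix $\tau=\sin^2(\pi/8)$.

### B. Faithful losses make the model explicit

**Theorem 1 (Faithfulness is equivalent to explicitness).** *Let $\mathcal F$ be the family of lattice Ising machines, of IQP machines, or of all circuits. The following are equivalent.*

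*(a) $\mathcal F$ has a faithful loss.*

*(b) $\mathcal F$ has a single-angle test.*

*(c) $\mathcal F$ is explicit.*

*(d) There is a loss with an accuracy parameter $\varepsilon$, whose time and sample cost are polynomial in the description lengths and $1/\varepsilon$, with the following property. For all $\theta,\theta'\in\mathcal F$ on the same qubits, and data drawn from $q_\theta$,*
$$\mathcal L(\theta')-\mathcal L(\theta)\ge2\,\mathrm{TV}(q_\theta,q_{\theta'})^2-\varepsilon$$
*with probability at least $0.99$.*

*If the algorithm in (a) or (b) is conventional, then $\mathcal F$ is classically explicit. In addition, a faithful loss for all circuits of depth $d+4$ makes the circuits of depth $d$ explicit.*

The loss in (d) is the negative log-likelihood of $\hat q$. The main implication is from (b) to (c), and its proof has three steps.

First, to predict bit $i$ from the earlier bits, we measure the later qubits in a random Clifford basis. This leaves the desired conditional unchanged. It also ensures that the outcome distribution $P$ has a well-behaved likelihood ratio against a reference $Q$ that is uniform from bit $i$ onward.

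Second, we take many copies of this state and hash those bits linearly, at a rate just above their conditional entropy. We measure the remaining coordinates in the Hadamard basis. The hash determines these coordinates, so their Hadamard outcomes are almost uniform and tell the loss nothing. One further parity is output, and a single angle controls whether it is flipped. Fitting that angle amounts to predicting the parity. This gives an efficient test of $P^m$ against $Q^m$ with nearly the optimal error exponent.

Third, a boosting argument extracts the likelihood ratio $P/Q$ from that test. Averaging the ratio over the later bits gives the conditional. Supplementary Notes I–IV contain the proofs, including those of the following corollaries.

**Corollary 1 (No faithful loss at depth four).** *Suppose that some family containing the lattice Ising machines has a faithful loss or a single-angle test. Then both of the following hold.*

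*(i) A quantum polynomial-time algorithm estimates $|Z(J)|^2$ to relative error $1/4$ on at least a $1/24$ fraction of instances. Under the Ising conjecture, $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BQP}$.*

*(ii) The LPN assumption is false.*

**Corollary 2 (Classical evaluation implies classical deployment).** *Suppose that one of the three families in Theorem 1 has a conventional faithful loss. Then every machine $\theta$ in that family can be sampled to total variation error $\varepsilon$ by a classical circuit of size $\mathrm{poly}(|\theta|,1/\varepsilon)$.*

*Broader implications.* These results cover every efficiently computable kernel, including learned and quantum kernels, and every efficiently trained discriminator. They also cover methods that never evaluate a loss, such as direct gradient estimators. Freeze all but one angle of a lattice Ising machine, and suppose that some procedure can always train that angle to total variation error $1/4$. Changing an angle by $t$ moves the distribution by at most $|\sin(t/2)|$. In the setting of Definition 2, the trained model is at distance at least $0.74>1/\sqrt2$ from the wrong candidate. Rounding the trained angle to the nearer candidate is therefore a single-angle test.

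There is no conflict with the local quantum fidelity of Ref. [3]. That loss is faithful to a superposition of the training strings. At depth $d$, it is the expectation of a sum of operators acting on at most $2^d$ qubits each. If the training strings differ pairwise in more than $2^d$ positions, all cross terms vanish. The loss is then an empirical average of a low-body function.

Corollary 2 applies to proposals that train IQP machines classically and sample them on quantum hardware [2]. A classical loss that was faithful on all IQP machines would remove their sampling advantage in total variation distance.

### C. Explicit models need not be learnable

A constant-depth circuit on a line prepares a matrix product state of constant bond dimension. Its conditionals can be computed classically, so a faithful loss is available. Nevertheless, no efficient training procedure succeeds on all such targets.

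**Theorem 2 (Hardness at constant depth on a line).** *Under the LPN assumption, there is a constant $d_0$ for which the following task has no quantum polynomial-time algorithm. Given samples from a nearest-neighbour Born machine of depth $d_0$ on a line, output with probability at least $0.99$ a classical or quantum circuit that samples the same distribution to total variation error $1/4$.*

The output circuit may have any architecture, so the theorem applies to every choice of ansatz, loss, initialization and optimizer. By contrast, the underlying states can be learned efficiently from quantum copies [18].

Noisy parities are a familiar obstacle to learning an *evaluator* for a distribution [9,19], and parity constraints obstruct learning from statistical queries [20]. A *generator* is harder to rule out, because it might produce new samples without revealing the secret. We use a distribution for which producing a new sample amounts to a forgery, adapting the authentication technique of Kiltz et al. [21]. The proof is in Supplementary Note V.

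## III. Discussion

For the families in Theorem 1, no choice of loss compensates for the absence of likelihoods. Even a very weak form of faithfulness is as hard to achieve as computing the model's probabilities. The difficulty of computing those probabilities is also the usual evidence for sampling advantage. The same conjecture therefore supports the advantage and excludes a faithful loss.

Our results have three limitations. First, they concern worst-case targets. They do not show that a given loss fails on a typical target or a particular dataset. Second, the equivalence needs a closure property (Definition 4), which we have not established for families such as bosonic Born machines. Third, the reductions have large polynomial overheads and are not meant as practical algorithms.

A general training guarantee for classically hard lattice models must therefore use something beyond the loss. It could restrict the targets, use quantum data [18], or use conditional data whose inputs isolate individual parameters [22]. It remains open whether Corollary 1 extends to lattice Ising machines with uniformly random angles.

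---

# Supplementary Information

## Supplementary Note I – Encoding and erasure

We first isolate the closure property used in the reduction.

**Definition 4 (Encoding).** A family $\mathcal F$ *encodes* a family $\mathcal G$ if the following can be done in classical polynomial time. Given $\theta\in\mathcal G$ on $n$ qubits and a Clifford circuit $C$ on $mn$ qubits, compute $\theta'\in\mathcal F$ and a binary matrix $\Lambda$ such that $q_{\theta'}$ is the law of
$$(k,\;o\oplus\Lambda k).\tag{1}$$
Here $o$ is the computational-basis outcome of $C|\psi_\theta\rangle^{\otimes m}$, and $k$ is an independent uniform string.

The randomized map (1) preserves total variation distances, because $o$ can be recovered from its output. Flipping a bit of $o$ flips one output bit of $\theta'$.

The next lemma uses standard measurement-based computation [23]. A classical counterpart for linear maps appears in Ref. [24].

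**Lemma 1.** *The lattice Ising machines encode the magic-input machines, and hence encode themselves. The IQP machines encode themselves, as does the family of all circuits. Circuits of depth $d+4$ encode circuits of depth $d$.*

*Proof.* Place an arbitrary state $|\varphi\rangle$ in the first column of a grid and $|+\rangle$ on all other sites. Apply CZ to every horizontal edge. In column $t$, apply a diagonal Clifford $D_t$ made of vertical nearest-neighbour CZ gates and powers of $S=\Phi(\pi/2)$. Finally, apply $H$ to every site and measure.

Write $\mathbf H$ for a Hadamard on every row. Since the diagonal gates commute, we may process the columns in order. Suppose column $t$ holds $\sum_x\chi_x|x\rangle$ and is not the last column. After the horizontal CZ gates, this column and the next hold
$$\sum_x\chi_x|x\rangle\otimes\mathbf H|x\rangle .$$
Applying $\mathbf HD_t$ to column $t$ and measuring gives a uniform outcome $k_t$. It leaves the next column in the state $X^{k_t}\mathbf HD_t|\chi\rangle$.

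Ignore the Pauli factors for the moment. Since $H^2=1$ and $(HS)^3\propto1$, four consecutive columns can apply any of $1$, $S$ and $H$ to each row independently. They can also apply CZ to neighbouring rows. Polynomially many columns therefore implement $\mathbf HC$, for any given Clifford circuit $C$. We add a last column with $D_t=1$, whose Hadamards cancel this $\mathbf H$.

Now commute all Pauli factors to the end. Their bit-flip part is an efficiently computable linear function $\Lambda k$ of the earlier outcomes. The output thus has the form (1), where $o$ is the outcome of $C|\varphi\rangle$.

For a magic-input machine, let $|\varphi\rangle$ be $m$ copies of its product input, and absorb its Clifford circuit into $C$. The result is a lattice Ising machine. For an IQP machine, let $|\varphi\rangle=(D|+\rangle^{\otimes n})^{\otimes m}$, and absorb its final Hadamards into $C$. The result is an IQP machine. In the remaining cases take $|\varphi\rangle=|\psi_\theta\rangle^{\otimes m}$. The grid edges split into four matchings, so the depth increases by at most four. ∎

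The second lemma replaces the discarding of qubits. It is an elementary case of the duality between data compression and privacy amplification [25].

**Lemma 2 (Erasure).** *Let $|\chi\rangle=\sum_{v,h}\chi(v,h)|v\rangle|h\rangle$. Suppose that a function $f$ satisfies $\Pr[h\ne f(v)]\le\xi<1$ under $|\chi|^2$. Measure $v$ in the computational basis and $h$ in the Hadamard basis. The outcome is within total variation distance $2\sqrt\xi$ of $(v,U)$, where $U$ is uniform and independent of $v$.*

*Proof.* Project $|\chi\rangle$ onto the span of the vectors $|v\rangle|f(v)\rangle$ and normalize. The new state is within trace distance $\sqrt\xi$ of $|\chi\rangle$, and its distribution of $v$ is within $\xi$ of the original one. In the new state, conditioning on $v$ leaves the second register in a computational basis state. Its Hadamard outcome is therefore uniform. The total error is at most $\sqrt\xi+\xi$. ∎

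## Supplementary Note II – From one angle to an optimal hypothesis test

In Notes II and III, $\mathcal F$ encodes $\mathcal G$ and has a single-angle test. Fix $\theta\in\mathcal G$ and a Clifford circuit $C_0$ of size $\mathrm{poly}(n)$. Let $P$ be the outcome distribution of $C_0|\psi_\theta\rangle$. Split an outcome as $z=(x,y)$, with $y\in\{0,1\}^b$. Under $Q$, the string $x$ has the same law as under $P$, and $y$ is uniform and independent of $x$. A quantum computer can sample both distributions. On the support of $Q$, define
$$w(z)=\frac{P(z)}{Q(z)}=2^bP(y\mid x),\qquad\Delta=\mathrm{KL}(P\|Q)=\mathbb E_P\ln w\in[0,b\ln2].$$
We assume that, for a known $\kappa\ge1$,
$$\mathbb E_Pw=\mathbb E_Qw^2\le\kappa.\tag{2}$$
Fix $\gamma\in(0,1)$. By "large $m$" we mean that $m$ exceeds a suitable fixed polynomial in $|\theta|$, $\kappa$ and $1/\gamma$.

A *hypothesis test* $T$ is a polynomial-time program that accepts or rejects an $m$-tuple of outcomes. The program is itself drawn at random by a quantum polynomial-time procedure. We write $P^m(T)$ for its acceptance probability on $m$ independent samples of $P$, averaged over this draw.

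We use the Goldreich–Levin theorem [26] in the following form. Suppose that a randomized procedure predicts $r\cdot Y$ with probability at least $\frac12+\rho$, over a uniform $r\in\mathbb F_2^M$ and its own randomness. Then a classical algorithm, using time and calls polynomial in $M/\rho$, outputs a list that contains $Y$ with probability at least $1/2$.

**Lemma 3.** *For every $m$, there are hypothesis tests $T_0,\dots,T_{bm}$ and a known $\alpha=1/\mathrm{poly}(m|\theta|)$ such that, for large $m$, at least one of the tests satisfies*
$$P^m(T)\ge\alpha,\qquad Q^m(T)\le e^{-m(\Delta-\gamma)}.\tag{3}$$
*If the single-angle test is conventional, the programs are classical.*

*Proof.* Let $T_{bm}$ always accept. It satisfies (3) when $\Delta\le\gamma$. We now construct $T_\ell$ for $\ell<bm$. Write an $m$-tuple as $(X,Y)$, with $Y\in\mathbb F_2^{bm}$.

*(i) The two machines.* Let $B$ be a uniformly random $\ell\times bm$ binary matrix of rank $\ell$. For $r$ outside its row space, complete the rows of $B$ and $r$ to an invertible matrix $A$ by a fixed rule. Consider the following Clifford circuit on $|\psi_\theta\rangle^{\otimes m}$. It applies $C_0$ to each copy, maps $Y$ to $AY$, and applies Hadamards to the last $bm-\ell-1$ bits of $AY$.

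Let $E_0$ be its outcome distribution. Let $E_1$ be the same distribution with the bit $r\cdot Y$ flipped. By Definition 4, the map (1) turns $E_0$ and $E_1$ into the distributions of two machines in $\mathcal F$ that differ by one output flip. Let $N=\mathrm{poly}(m|\theta|)$ bound both the number of data samples and the number of model samples used by the single-angle test on any such pair. By ignoring extra samples, we may assume that it receives exactly $N$ data samples.

For $c\in\{0,1\}$, define the ideal distribution
$$I_c=\text{law of }(X,\;BY,\;r\cdot Y\oplus c,\;U),$$
where $(X,Y)\sim P^m$ and $U$ is uniform. A sample of $P^m$ can be converted classically into a sample of $I_c$, for any $r$ and $c$.

*(ii) The program.* The program contains $B$ and a bank of $2N$ independent samples of $P^m$. It uses the following predictor for $r\cdot Y$, whose input is $(X,BY,r)$.

If $r$ lies in the row space of $B$, the predictor computes $r\cdot Y$ from $BY$. Otherwise it draws a uniform bit $t$ and a uniform index $i\in\{1,\dots,N\}$. Using the bank, it forms a data list consisting of $i-1$ samples of $I_1$, then $(X,BY,t,U)$, then $N-i$ samples of $I_0$. It answers requests for model samples with further samples of $I_0$. It passes all these samples through (1) and runs the single-angle test. If the answer is $\hat c$, it outputs $t\oplus\hat c$.

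On input $(X,Y)$, the test $T_\ell$ runs the Goldreich–Levin algorithm on this predictor with $\rho=1/(16N)$. It accepts if $Y$ is in the resulting list. This program is classical when the single-angle test is conventional.

For the analysis, assume $\Delta>\gamma$ and choose
$$\ell=bm-\left\lfloor\frac{m(\Delta-\gamma/2)}{\ln2}\right\rfloor .$$
For large $m$ we have $0\le\ell<bm$. Also,
$$e^{-m(\Delta-\gamma/2)}\le2^{\ell-bm}\le2e^{-m(\Delta-\gamma/2)}.\tag{4}$$

*(iii) Acceptance under $Q^m$.* The list depends on $Y$ only through $BY$. Given $B$, $X$ and $BY$, the string $Y$ is uniform over $2^{bm-\ell}$ values. The list has size $\mathrm{poly}(m|\theta|)$, so (4) gives the second inequality in (3) for large $m$.

*(iv) The hash determines $Y$ under $P^m$.* This is the Slepian–Wolf argument [27]. Put $L=\ln w$. By (2) and $\mathbb E_P[1/w]\le1$, we have $\mathbb E_Pe^{|L|}\le2\kappa$. Use the inequalities $e^u\le1+u+u^2e^{|u|}/2$ and $L^2\le8e^{|L|/2}$. For $0\le s\le1/2$, they give
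$$\mathbb E_Pe^{-sL}\le1-s\Delta+8\kappa s^2\le e^{-s\Delta+8\kappa s^2}.$$
Call $Y$ *typical* for $X$ if $P^m(Y\mid X)\ge2^{-bm}e^{m(\Delta-\gamma/4)}$. The Chernoff bound with $s=\gamma/(64\kappa)$ shows that $Y$ is atypical with probability at most $e^{-m\gamma^2/(512\kappa)}$.

Each $X$ has at most $2^{bm}e^{-m(\Delta-\gamma/4)}$ typical strings. Two distinct strings have the same hash with probability at most $2^{-\ell}$. Consider the inefficient decoder that returns a typical string with the given hash. By (4), its error probability $\xi(B)$ satisfies
$$\mathbb E_B\,\xi(B)\le e^{-m\gamma^2/(512\kappa)}+e^{-m\gamma/4}.$$
Call $B$ *good* if $\xi(B)\le(100N)^{-2}$. For large $m$, Markov's inequality shows that $B$ is good with probability at least $1/2$.

*(v) Acceptance under $P^m$.* Fix a good $B$ and any $r$ outside its row space. The flippable bit agrees with the decoded value of $r\cdot Y$ with probability at least $1-\xi(B)$ under $E_0$, and at most $\xi(B)$ under $E_1$. Hence $\mathrm{TV}(E_0,E_1)\ge0.99$. The probability that the single-angle test answers 1 is therefore at least $1/3$ larger on data from $E_1$ than on data from $E_0$.

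By Lemma 2, $\mathrm{TV}(E_c,I_c)\le1/(50N)$. Replacing all of the at most $2N$ samples by ideal ones changes each of these probabilities by at most $0.04$. Let $p_i$ be the probability of answering 1 when the first $i$ data samples come from $I_1$, and all other data and model samples come from $I_0$. Then
$$p_N-p_0\ge\tfrac13-0.08>\tfrac14 .$$

The bit $c=t\oplus r\cdot Y$ is uniform and independent of $(X,Y)$. Given $c$, the inserted sample has law $I_c$. The predictor is correct exactly when $\hat c=c$. Its success probability is thus
$$\frac12+\frac1{2N}\sum_{i=1}^N(p_i-p_{i-1})\ge\frac12+\frac1{8N}.$$
The same bound holds trivially when $r$ lies in the row space.

By averaging, with probability at least $1/(8N)$ over the bank and $(X,Y)$, the success probability over $r$ and the remaining randomness is at least $\frac12+\frac1{16N}$. In that case the list contains $Y$ with probability at least $1/2$. Including the probability that $B$ is good, we obtain (3) with $\alpha=1/(32N)$. ∎

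## Supplementary Note III – From the hypothesis test to the likelihood ratio

The next argument uses the boosting method of Trevisan, Tulsiani and Vadhan [28]. The link between entropy and prediction in KL divergence follows Vadhan and Zheng [11].

**Lemma 4.** *In time $\mathrm{poly}(|\theta|,\kappa,1/\gamma,1/\delta)$, a quantum algorithm finds, with probability at least $1-\delta$, a program for a polynomially bounded function $v$ such that*
$$\mathbb E_Q|v-w|\le3\sqrt\gamma .$$
*On every input, the program estimates $v$ to any inverse-polynomial accuracy in polynomial time. It is classical if the single-angle test is conventional.*

*Proof.* Take a large $m$ and set
$$\beta=\frac{\alpha}{16m},\qquad K=\frac{4\kappa}{\beta}.$$
Both $\ln K$ and $\ln(1/\alpha)$ are $O(\ln(m|\theta|\kappa))$. A polynomial value of $m$ can therefore satisfy all of
$$e^{-m\gamma^2/(2\ln^2K)}\le\frac\alpha4,\qquad e^{-m\gamma}\le\frac\alpha4,\qquad4\beta\ln K\le\gamma,\qquad2\beta\le\frac{\sqrt\gamma}{10}.\tag{5}$$
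Let $\mathrm{clip}$ denote projection onto $[1/K,K]$. For a current function $v$ with values in this interval, define
$$\mu=\mathbb E_Qv,\qquad R=\frac{vQ}{\mu},\qquad\mathrm{adv}(g)=\mathbb E_Pg-\mathbb E_Q[vg].$$

*(i) The algorithm.* Start with $v=1$. In each round, form a list of candidate functions with values in $[-1,1]$. The list contains $1$, $-1$ and $-\ln v/\ln K$.

For each $\ell$, it also contains polynomially many independent *hybrid* candidates. To draw one, draw a program for $T_\ell$ and a uniform position $i\in\{1,\dots,m\}$. Fix the entries before position $i$ to independent samples of $P$, and those after it to independent samples of $R$. The candidate $g(z)$ is the program's acceptance probability with $z$ in position $i$.

Estimate the advantage of each candidate to error $\beta/2$. If some estimate is at least $3\beta/2$, use that candidate to update
$$v\leftarrow\mathrm{clip}(v+g/K).$$
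Otherwise, stop. Thus every update has $\mathrm{adv}(g)\ge\beta$, and at termination every candidate has $\mathrm{adv}(g)<2\beta$. The algorithm does not need to know $\Delta$.

*(ii) The number of rounds.* Let $\tilde w=\mathrm{clip}(w)$. By (2),
$$\mathbb E_Q|w-\tilde w|\le\frac{1+\kappa}{K}\le\frac\beta2 .$$
Hence each update has $\mathbb E_Q[(\tilde w-v)g]\ge\beta/2$. Clipping cannot increase the distance to $\tilde w$. Each update therefore lowers $\mathbb E_Q(v-\tilde w)^2$ by at least
$$\frac\beta K-\frac1{K^2}\ge\frac{\beta}{2K}.$$
This quantity is initially at most $K^2$, so there are at most $2K^3/\beta$ updates.

*(iii) Efficiency.* To evaluate $v(z)$, replay the updates, estimating each hybrid value $g(z)$ by repetition. A hybrid candidate stores its samples, so its evaluation makes no call to earlier versions of $v$.

Each update is a 1-Lipschitz function of the previous value. For the logarithmic candidate, this holds because $t\mapsto t-\ln t/(K\ln K)$ has derivative in $[0,1]$ for $t\ge1/K$. Evaluation errors therefore only add.

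Rejection sampling from $Q$ produces a sample of $R$ to total variation error $\beta/m$ in polynomial time. Advantages are estimated from samples of $P$ and $Q$. There are polynomially many estimates, so we can make their total failure probability at most $\delta/2$.

*(iv) The final distribution passes the test.* At termination, the constant candidates give $|\mu-1|<2\beta$. Every hybrid candidate then satisfies
$$\mathbb E_Pg-\mathbb E_Rg<4\beta .\tag{6}$$
Let $T$ be a test satisfying (3). Suppose that $R^m(T)<\alpha/2$ in some round. By telescoping, a hybrid candidate for $T$ built from exact samples has
$$\mathbb E_g\big[\mathbb E_Pg-\mathbb E_Rg\big]=\frac{P^m(T)-R^m(T)}{m}>8\beta .$$
The bracket is at most 1, so such a candidate violates (6) with probability at least $4\beta$. With approximate samples of $R$, this probability is still at least $3\beta$. Using polynomially many candidates, the algorithm stops in such a round with total probability at most $\delta/2$. We may therefore assume that $R^m(T)\ge\alpha/2$ at termination.

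*(v) Passing the test forces accuracy.* Put $\Delta'=\mathrm{KL}(R\|Q)$. The function $\ln(R/Q)$ takes values in an interval of length $2\ln K$. By Hoeffding's inequality and (5), its sum over $m$ samples of $R$ exceeds $m(\Delta'+\gamma)$ with probability at most $\alpha/4$. Changing measure on the complementary event gives
$$\frac\alpha4\le e^{m(\Delta'+\gamma)}Q^m(T)\le e^{m(\Delta'-\Delta+2\gamma)}.$$
By (5), it follows that $\Delta'\ge\Delta-3\gamma$.

The logarithmic candidate gives $\mathbb E_Q[v\ln v]-\mathbb E_P\ln v<2\beta\ln K$. Together with $|\mu-1|<2\beta$, this implies
$$\mathrm{KL}(P\|R)+\Delta'=\Delta+\mathbb E_R\ln v-\mathbb E_P\ln v\le\Delta+4\beta\ln K\le\Delta+\gamma .$$
Hence $\mathrm{KL}(P\|R)\le4\gamma$. Pinsker's inequality and (5) now yield
$$\mathbb E_Q|v-w|\le\|P-R\|_1+|\mu-1|\le\sqrt{8\gamma}+2\beta\le3\sqrt\gamma .\qquad∎$$

## Supplementary Note IV – Proofs of Theorem 1 and its corollaries

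### A. The general reduction

**Supplemental Proposition 1.** *If $\mathcal F$ encodes $\mathcal G$ and has a single-angle test, then $\mathcal G$ is explicit. If the test is conventional, then $\mathcal G$ is classically explicit.*

*Proof.* Fix $\theta\in\mathcal G$ and $i\in\{1,\dots,n\}$. Let $C_0$ be a uniformly random Clifford unitary on the last $n-i$ qubits. In the setting of Note II, let $x$ be the first $i-1$ bits and let $y=(x_i,s)$ be the other $b=n-i+1$ bits. The joint law of $(x,x_i)$ is unaffected by $C_0$. Therefore
$$q_\theta(x_i=1\mid x)=\tfrac12\,\mathbb E_s\,w(x,1,s),\tag{7}$$
where $s$ is uniform.

The Clifford group is a 2-design [29]. Hence every state $|\varphi\rangle$ of the last $b-1$ qubits satisfies
$$\mathbb E_{C_0}\sum_s|\langle s|C_0|\varphi\rangle|^4=\frac{2}{2^{b-1}+1}.$$
The same identity underlies the norm estimator of Ref. [30]. Applying it to the states conditioned on $(x,x_i)$ gives
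$$\mathbb E_{C_0}\mathbb E_Pw=2^b\,\mathbb E_x\sum_{x_i}q_\theta(x_i\mid x)^2\,\frac{2}{2^{b-1}+1}\le4 .$$
Thus (2) holds with $\kappa=8n/\delta$, except with probability $\delta/(2n)$.

Apply Lemma 4 with $\gamma=\lambda^4$ and failure probability $\delta/(2n)$, where $\lambda=\varepsilon/(16n)$. Define $\pi_i(x)$ by projecting $\frac12\mathbb E_sv(x,1,s)$ onto $[\lambda,1-\lambda]$. Since $v$ is polynomially bounded, $\pi_i$ can be estimated by sampling $s$.

Let $p(x)$ be the conditional in (7), and let $\tilde p(x)$ be its projection onto $[\lambda,1-\lambda]$. Then $|p-\tilde p|\le\lambda$, and Lemma 4 gives $\mathbb E_x|\tilde p-\pi_i|\le3\lambda^2$. Bounding the KL divergence by the $\chi^2$ divergence, we obtain
$$\mathbb E_x\,\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\pi_i)\big)\le\frac2\lambda\,\mathbb E_x(p-\pi_i)^2\le\frac4\lambda\Big(\lambda^2+\mathbb E_x|\tilde p-\pi_i|\Big)\le16\lambda .$$
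Summing over $i$ with the chain rule gives $\mathrm{KL}(q_\theta\|\hat q)\le\varepsilon$. The total failure probability is at most $\delta$. ∎

### B. Proof of Theorem 1

We have already noted that (a) implies (b). Lemma 1 and Supplemental Proposition 1 show that (b) implies (c). They also give the conventional case and the statement about depth. Clearly (d) implies (a).

Assume (c). Given $\theta$, construct $\hat q_\theta$ with KL error $\varepsilon'$, and estimate
$$\mathcal L(\theta)=-\frac1N\sum_{t=1}^N\ln\hat q_\theta(x^{(t)}).$$
Each term $-\ln\hat q_\theta(x^{(t)})$ lies in $[0,n\ln(1/\lambda)]$. Let the data come from a distribution $p$ with entropy $h(p)$. With polynomial resources and probability at least $0.995$, the construction succeeds and the estimate is within $\varepsilon'$ of $h(p)+\mathrm{KL}(p\|\hat q_\theta)$.

For $p=q_\theta$, this gives $\mathcal L(\theta)\le h(p)+2\varepsilon'$. Applying Pinsker's inequality twice gives
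$$\mathcal L(\theta')\ge h(p)+2\Big(\mathrm{TV}(q_\theta,q_{\theta'})-\sqrt{\varepsilon'/2}\Big)_+^2-\varepsilon' .$$
The difference is at least $2\,\mathrm{TV}(q_\theta,q_{\theta'})^2-6\sqrt{\varepsilon'}$. Taking $\varepsilon'=\varepsilon^2/36$ proves (d). ∎

Corollary 2 follows by sampling the classical autoregressive model, with its program built into the sampling circuit.

### C. Proof of Corollary 1

By Lemma 1 and Supplemental Proposition 1, the magic-input machines are explicit.

*(i) Ising partition functions.* Start with $n$ qubits in $|+\rangle$, and write their basis values as spins $z_i=\pm1$. For each vertex or edge $e$ of the complete graph, let $z_e$ be the product of its spins.

For each $e$ and each of the four values $c=\frac12,\frac12,1,2$, take an ancilla
$$\Phi(-\pi c/4)|+\rangle\;\propto\;\omega^c|0\rangle+\omega^{-c}|1\rangle .$$
Add the parity of $e$ to it with CNOT gates. Its outcome $k$ is uniform and leaves the phase $\omega^{(-1)^kcz_e}$ on the spins. The four ancillas together produce the weight $\pm\frac12\pm\frac12\pm1\pm2$. The last three terms are uniform over eight consecutive half-integers, so the total is an integer that is uniform modulo 8.

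Finally, apply Hadamards to the $n$ qubits and call their outcome $y$. Since $\omega^{4z}=iz$ for $z=\pm1$, this magic-input machine has distribution
$$q(k,y)=2^{-M-2n}\,|Z(J(k)+4y)|^2 .$$
Here $M$ is the number of ancillas, and $4y$ is added to the vertex weights. For uniform $(k,y)$, the weights $J(k)+4y$ are uniform modulo 8.

Construct $\hat q$ with $\|\hat q-q\|_1\le10^{-3}$. Given an instance $J$, draw a uniform pair $(k,y)$ with $J(k)+4y\equiv J\pmod 8$. This can be done separately for each vertex and edge. Output $2^{M+2n}\hat q(k,y)$, evaluated to relative error $1/100$.

Over a uniform instance, the error before evaluation has mean at most $10^{-3}2^n$. By Markov's inequality, it exceeds $2^n/10$ with probability at most $0.01$. Hence, on all but a $0.03$ fraction of instances, it is at most $2^n/10$ with probability at least $2/3$. Taking medians amplifies this probability.

Bremner, Montanaro and Shepherd prove that $|Z(J)|^2\ge2^n/2$ on at least a $1/12$ fraction of instances [16]. We therefore obtain relative error below $1/4$ on a fraction of at least $1/12-0.03>1/24$.

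*(ii) LPN.* The state $H\Phi(\pi/4)|+\rangle$ gives outcome 1 with probability $\tau$. Thus, for any binary matrix $A$, a magic-input machine samples $(As\oplus e,\;s)$, where $s$ is uniform and $e$ is LPN noise.

Let $A$ consist of the vectors $a$ from $C\nu$ LPN samples, for a sufficiently large constant $C$. With probability $1-o(1)$, the secret $s$ is the unique nearest-codeword decoding of $As\oplus e$. Construct $\hat q$ for this machine. Use the observed labels as the prefix, and sample the remaining $\nu$ bits from its conditionals.

By the chain rule, the KL divergence from the true joint law to the resulting joint law is at most $\varepsilon$. The sampled bits therefore equal $s$ with probability at least $1-\sqrt{\varepsilon/2}-\delta-o(1)$. Checking this candidate on further samples distinguishes LPN samples from uniform strings. ∎

## Supplementary Note V – Proof of Theorem 2

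Arithmetic on bits is modulo 2 in this note. A key $s$ consists of $\nu$ blocks $s^{(1)},\dots,s^{(\nu)}\in\mathbb F_2^\nu$. Let $\mathcal D_s$ be the law of $(u,a,b)$, where $u\in\mathbb F_2^\nu$ and $a=(a^{(1)},\dots,a^{(\nu)})$ are uniform, and
$$b=\sum_{i=1}^\nu u_i\;a^{(i)}\!\cdot s^{(i)}+e,\qquad\Pr[e=1]=\tau .$$

### A. A constant-depth Born machine for $\mathcal D_s$

We use telescoping masks, as in Ref. [24], and remove them with Lemma 2. Arrange $M=\nu^2$ cells on a line, in $\nu$ consecutive blocks.

- Cell $j$ has qubits $a_j,\rho_j,\sigma_j$ in the state $|+\rangle$, and qubits $y_j,z_j$ in the state $|0\rangle$.
- The last cell of block $i$ also has a qubit $u_i$ in the state $|+\rangle$.
- One extra qubit $\sigma_0$ at the left end is in the state $\sqrt{1-\tau}\,|0\rangle+\sqrt\tau\,|1\rangle$.

Using CNOT and Toffoli gates, compute
$$y_j=\rho_j+\rho_{j-1}+s_ja_j,\qquad z_j=\sigma_j+\sigma_{j-1}+u_i\rho_j .$$
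The term $\rho_{j-1}$ is omitted when $j$ starts a block. The term $u_i\rho_j$ is included only when $j$ ends block $i$. These operations commute, and each involves a bounded number of consecutive qubits. Treating even and odd cells in turn gives a nearest-neighbour circuit of constant depth $d_0$. Finally, apply Hadamards to all the $\rho_j$ and to $\sigma_0,\dots,\sigma_{M-1}$, and measure every qubit.

For fixed $(u,a,\sigma_0)$, the map $(\rho,\sigma_1,\dots,\sigma_M)\mapsto(y,z)$ is a bijection. Hence $(y,z)$ is uniform and independent of $(u,a,\sigma_0)$. Summing the equations gives
$$b:=\sigma_M+\sum_jz_j+\sum_iu_i\sum_{j\in\text{block }i}y_j\;=\;\sum_iu_i\;a^{(i)}\!\cdot s^{(i)}+\sigma_0 .$$
For the fixed key, the bits $(u,a,y,z,\sigma_M)$ determine all the $\rho_j$ and $\sigma_j$. By Lemma 2 with $\xi=0$, the Hadamard outcomes are uniform and independent of these bits.

A sample of the machine is therefore equivalent to a sample of $\mathcal D_s$ together with independent uniform bits. The conversion is efficient in both directions and does not use $s$. It remains to show that no generator for $\mathcal D_s$ can be learned.

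### B. A learned generator breaks LPN

Suppose that a learner uses $N=\mathrm{poly}(\nu)$ samples and, with probability at least $0.99$, outputs a generator within distance $1/4$ of $\mathcal D_s$. We enforce its polynomial time bound on all inputs. Put $t=\lceil\log_{3/2}(100N)\rceil$.

Draw a uniform key. Independently, draw $t$ uniform block indices with replacement, and let $I$ be the set they form. Run the learner on $N$ training samples, and draw one output $(u^*,a^*,b^*)$ from its generator. Let $O=\{i:u^*_i=0\}$. Call the output *fresh* if all of the following hold:

- $|O|\ge\nu/3$;
- $u_i^*a^{*(i)}\ne0$ for some $i$;
- each training vector $u$ vanishes on at most $2|O|/3$ positions of $O$.

Let $\mathcal E$ be the event that $I\subseteq O$ and no training vector $u$ vanishes on all of $I$. Define
$$\chi=(-1)^{b^*+\sum_iu_i^*a^{*(i)}\cdot s^{(i)}},\qquad
W=\begin{cases}(\nu/|O|)^t\,\chi&\text{if the output is fresh and }\mathcal E\text{ holds},\\0&\text{otherwise.}\end{cases}$$
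Then $|W|\le3^t=\mathrm{poly}(\nu)$. Moreover, $W$ can be computed without the blocks $s^{(i)}$ for $i\in I$.

*(i) With true labels, $\mathbb EW\ge0.1$ for large $\nu$.* The set $I$ is independent of the key, the training samples and the output. Condition on these, with the output fresh. Then $\Pr[I\subseteq O]=(|O|/\nu)^t$. Given $I\subseteq O$, some training vector vanishes on $I$ with probability at most $N(2/3)^t\le0.01$. Therefore
$$\mathbb EW\ge\mathbb E[\mathbf 1_{\rm fresh}\,\chi]-0.01 .$$
By Chernoff bounds, an independent sample of $\mathcal D_s$ is fresh with probability $1-o(1)$. For such a sample, $\mathbb E\chi=1-2\tau=1/\sqrt2$.

The generator's expected distance from $\mathcal D_s$ is at most $0.26$. Replacing the independent sample by the generator's output thus changes $\mathbb E[\mathbf 1_{\rm fresh}\chi]$ by at most $0.52$. Hence
$$\mathbb EW\ge\tfrac1{\sqrt2}-0.53-o(1)\ge0.1 .$$

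*(ii) With uniform labels, $\mathbb EW=0$.* Replace every training label $b$ by an independent uniform bit. The key is then independent of $I$, the training samples and the output. For a fresh output, $\chi$ is, up to sign, a nontrivial character of the key. Its mean is zero.

*(iii) The two expectations differ negligibly.* If some training vector vanishes on $I$, then $W=0$ in both experiments. Otherwise, assign each training sample to the smallest $i\in I$ with $u_i=1$. Go through $I$ in increasing order. At step $i$, replace the labels of the samples assigned to $i$ by uniform bits.

Just before step $i$, the block $s^{(i)}$ affects only the samples assigned to $i$. Samples assigned earlier already have uniform labels, and samples assigned later have $u_i=0$. Each affected label equals $a^{(i)}\!\cdot s^{(i)}+e$ plus terms involving other key blocks.

An LPN distinguisher can choose those other blocks itself and use its challenge samples for the pairs $(a^{(i)},\,a^{(i)}\!\cdot s^{(i)}+e)$. True LPN samples give the experiment before step $i$, and uniform samples give the experiment after it. The distinguisher runs the learner and the generator, computes $W$, and accepts with probability $(1+3^{-t}W)/2$.

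There are at most $t$ steps, and we pad them with empty steps to make exactly $t$. Choosing one uniformly, the distinguisher has advantage at least $0.1/(2t\,3^t)$ by (i) and (ii). This is inverse polynomial in $\nu$, which contradicts the LPN assumption. ∎
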